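# Asynchronous Stochastic Coordinate Descent Nearly Matches Synchronous Parallelism under Adversarial Write Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the asynchronous stochastic coordinate descent method of Liu, Wright, Ré, Bittorf, and Sridhar when an adversary sees each update and then decides when it reaches memory. Reads may be inconsistent, and separable constraints or regularizers are allowed. Let $n$ be the dimension, and let $L$ and $L_{\max}$ be the global and coordinate Lipschitz constants of the gradient. For every smooth convex function, the serial linear and sublinear rates hold for delays up to order $nL_{\max}/(L\log\log n)$. For quadratics and generalized linear models they hold up to $nL_{\max}/(15L)$, an order that cannot be exceeded even by synchronous updates. Earlier guarantees for such schedules stop at order $\sqrt n$ on every problem, while ours reach order $n$. The proofs rest on two maximal inequalities for adapted sums of random coordinate steps.

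**Keywords:** asynchronous optimization, coordinate descent, adaptive scheduler, maximal inequality

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+g(x),\qquad g(x)=\sum_{i=1}^n g_i((x)_i), \tag{1}$$
where $f$ is convex with a Lipschitz gradient on $\mathbb R^n$, and each $g_i$ is closed, proper, and convex. The choice $g=0$ is the unconstrained case. Indicator functions of intervals give separable constraints.

In the AsySCD method of Liu et al. (2015), processors update random components of a shared vector, using information that may be up to $\tau$ updates old. Their main theorem shows that the serial rates are kept, so that the speedup is linear, when
$$\tau+1\le \frac{\sqrt n\,L_{\max}}{2eL_{\rm res}}. \tag{2}$$
Here $L_{\rm res}\ge L_{\max}$ is a constant defined below. With constraints they allow about the square root of this delay. Cheung et al. (2021a) later reached the order of (2) for problem (1).

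On a real machine, the duration of an update depends on its coordinate and its data. The updates missed by a read are therefore correlated with the random choices that produced them, and they need not cancel. The analyses we know that permit this correlation bound the missed updates one at a time in absolute value. That loses a factor $\sqrt n$ even on well-conditioned quadratics.

We show that the loss is unnecessary. Our only probabilistic requirement is that a read not depend on the index of the update it serves. The missed updates may be *any* subset of the last $\tau$, selected with full knowledge of their coordinates and values. We prove linear speedup for
$$\tau=O\!\left(\frac{nL_{\max}}{L\log\log n}\right)\ \text{ in general},\qquad \tau\le\frac{nL_{\max}}{15L}\ \text{ if $f$ has a quadratic majorant}.$$
The constant $L$ bounds the spectral norm of the Hessian itself, with no entrywise absolute values. The update rule is unchanged, constraints cost only a constant factor, and the iterates need not be assumed bounded.

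Section 2 discusses earlier results. Section 3 gives the model and the central estimate, and Sections 4 and 5 give the convergence theorems. Examples, an extension, and open questions follow in Sections 6–8. Proofs are in the appendices.

### Notation and Assumption

- $e_i$ is the $i$th unit vector, $\|\cdot\|$ is the Euclidean norm, and $\log$ is the natural logarithm.
- The solution set $S$ is assumed nonempty. The optimal value is $F^*$, written $f^*$ when $g=0$.
- The starting point $x_0\in\operatorname{dom}g\setminus S$ is deterministic, and $R_0:=\operatorname{dist}(x_0,S)$.
- $D_f(x,z):=f(x)-f(z)-\langle\nabla f(z),x-z\rangle$.

Linear rates use one of the following conditions, for some $l>0$ and all $x$:
$$\|\nabla f(x)\|^2\ge 2l\,(f(x)-f^*), \tag{3}$$
$$F(x)-F^*\ge \tfrac l2\operatorname{dist}(x,S)^2. \tag{4}$$
The essential strong convexity of Liu et al. (2015) implies (3) in the unconstrained case and (4) in the constrained case, with the same $l$.

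### Lipschitz Constants

We fix constants such that, for all $x,v\in\mathbb R^n$, $t\in\mathbb R$, and $i$,
$$|\nabla_if(x+te_i)-\nabla_if(x)|\le L_{\max}|t|,\qquad \|\nabla f(x+te_i)-\nabla f(x)\|\le L_{\rm res}|t|,$$
$$\|\nabla f(x+v)-\nabla f(x)\|\le L\|v\|.$$
We take them to satisfy $L_{\max}\le L_{\rm res}\le L\le\sqrt nL_{\rm res}$, as the least such constants do. Hence
$$\frac{nL_{\max}}{L}\ \ge\ \frac{\sqrt nL_{\max}}{L_{\rm res}},$$
and the ratio of the two sides can be as large as $\sqrt n$. We will use the standard inequality (Nesterov, 2004, Theorem 2.1.5)
$$\|\nabla f(x)-\nabla f(z)\|^2\le 2L\,D_f(x,z). \tag{5}$$

We say that $f$ has a *quadratic majorant* if some matrix $H\succeq0$ satisfies
$$D_f(x,z)\le\tfrac12(x-z)^TH(x-z)\ \text{ for all }x,z,\qquad \max_iH_{ii}\le L_{\max},\qquad \|H\|\le L. \tag{6}$$
Every convex quadratic has one. So does $f(x)=\sum_r\ell_r((Ax)_r)$ with $0\le\ell_r''\le1$, taking $H=A^TA$ and the usual constants computed from this matrix. Thus (6) covers least squares, the LASSO, logistic regression, and the SVM dual.

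## 2. Related Work

For *synchronous parallel coordinate descent*, Bradley et al. (2011) identified $nL_{\max}/L$ as the useful batch size for $\ell_1$-regularized linear models. Richtárik and Takáč (2016) developed a general theory of such methods. This batch size is our benchmark.

Several papers pass the $\sqrt n$ barrier when *delays are independent of the sampled indices*. Avron et al. (2015) and Carson and Ma (2026) treat positive definite linear systems. In shared memory, the stability condition of Carson and Ma involves $\sqrt{\rho\tau}+\rho\tau$, where $n\rho$ is the largest absolute row sum of the normalized matrix. They note that their independence assumption may fail in practice. Theorem 1(a) gives the same expression with the spectral norm in place of the row sum, and without that assumption. Lian et al. (2016) allow $\tau=O(n^{3/4})$ in a bound on averaged gradient norms. Feyzmahdavian and Johansson (2023) allow delays of order $n$ for the ARock method of Peng et al. (2016), whose steps have size $1/L$ rather than $1/L_{\max}$.

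*Dependence between delays and indices* was pointed out by Mania et al. (2017). Leblond et al. (2017) proposed numbering the updates after their reads, as we do. Alistarh et al. (2018) study stochastic gradient descent against an adaptive scheduler. Sun et al. (2017) remove independence for coordinate descent, with steps too short to give a speedup.

The closest work is that of Cheung et al. (2021a), which improves on Liu and Wright (2015). Our Assumption 1 is in essence their "strong common value" assumption, under which they allow $\tau=O(\sqrt nL_{\max}/L_{\rm res})$. They also treat inconsistent reads that depend on the current index, using an entrywise constant that is at least $L_{\rm res}$. We do not cover that model. Their matching lower bound (Cheung et al., 2021b) uses functions with $L$ of order $\sqrt nL_{\rm res}$, so it is consistent with our results.

Our *proof techniques* borrow from two areas. Lemma 7 uses the barrier method of Batson et al. (2012), with a bound on the expected resolvent like that of Cohen et al. (2016). We run it backward in time. Lemma 8 uses perceptron-based covers (Zhang, 2002) and experts indexed by their mistakes (Ben-David et al., 2009). General contraction inequalities for adapted processes lose powers of a logarithm (Rakhlin et al., 2015). We combine the two constructions across scales to reduce the loss to $\log\log n$. The Lyapunov arguments that turn these lemmas into rates follow Lu and Xiao (2015), Liu et al. (2015), and Peng et al. (2016).

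## 3. Algorithm

Each processor repeats two steps.

- **R:** Read $x$ component by component, draw $i$ uniformly, and evaluate $\nabla_if$ at the vector read.
- **U:** Apply a proximal gradient step of length $\gamma/L_{\max}$ to component $i$ of the shared vector.

We number the updates in the order of their draws. Let $\tau\ge1$ be an integer.

> **Algorithm 1 (AsySCD, global view).** For $j=0,1,2,\dots$:
>
> 1. The scheduler picks $K(j)\subseteq\{d:\max(0,j-\tau)\le d<j\}$. Set $\hat x_j:=x_j-\sum_{d\in K(j)}(x_{d+1}-x_d)$.
> 2. Draw $i(j)\in\{1,\dots,n\}$.
> 3. Set $x_{j+1}:=x_j+(\Delta_j)_{i(j)}e_{i(j)}$, where
> $$\Delta_j:=\arg\min_v\ \langle\nabla f(\hat x_j),v\rangle+\frac{L_{\max}}{2\gamma}\|v\|^2+g(x_j+v).$$

By separability, only one component of $\Delta_j$ has to be computed.

**Assumption 1.** There is a filtration $(\mathcal F_j)$ such that $K(j)$ is $\mathcal F_j$-measurable, while $i(j)$ is $\mathcal F_{j+1}$-measurable, uniform, and independent of $\mathcal F_j$.

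The model of Liu et al. (2015) is the special case $K(j)=\{k(j),\dots,j-1\}$, and their proofs also use this assumption.

When $g=0$ and writes are atomic additions, Algorithm 1 describes a lock-free execution exactly. The set $K(j)$ contains the earlier updates that had not landed when their components were read. The scheduler may see each index as soon as it is drawn, and may delay and reorder writes at will within the bound $\tau$. The iterate $x_j$ is the content of memory if the run stops after $j$ draws and the pending writes land.

When $g\ne0$, two updates of the *same* component need not commute. For the description to remain exact, they must be applied in the order of their draws, for example through one queue per component. No ordering is needed between different components.

Define
$$\theta:=\frac{\tau L}{nL_{\max}},\qquad \xi:=\log\Big(e+\frac{\log n}{1+\theta}\Big),\qquad \bar q_j:=\frac1\tau\sum_{d=\max(0,j-\tau)}^{j-1}\mathbb E\|x_{d+1}-x_d\|^2 .$$
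The following bound on the error caused by stale reads underlies all our rates.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $\omega$ be any one of the following:*

*(a) $\omega=\sqrt\theta+\theta$, provided that $f$ has a quadratic majorant;*

*(b) $\omega=C\sqrt\xi\,(\sqrt\theta+\theta)$, where $C$ is an absolute constant;*

*(c) $\omega=\tau L_{\rm res}/(\sqrt nL_{\max})$.*

*Then $\omega\ge\theta$, and for all $j$,*
$$\mathbb E\|\nabla f(x_j)-\nabla f(\hat x_j)\|^2\le n\omega^2L_{\max}^2\,\bar q_j, \tag{7}$$
$$2\,\mathbb E\,D_f(x_j,\hat x_j)\le n\omega^2L_{\max}\,\bar q_j. \tag{8}$$

Part (c) is the triangle-inequality estimate behind (2), included for comparison. Parts (a) and (b) are new. The proof gives $C=820$, which we have not tried to optimize.

## 4. Unconstrained Smooth Convex Case

**Theorem 2.** *Let $g=0$, suppose that Assumption 1 holds, and take $\omega$ from Theorem 1. Let*
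$$0<\gamma\le1/\psi,\qquad \psi:=1+2\omega .$$
*If (3) holds, then*
$$\mathbb Ef(x_j)-f^*\le\Big(1-\frac{l\gamma}{nL_{\max}}\Big)^j(f(x_0)-f^*). \tag{9}$$
*For general convex $f$,*
$$R^2:=\sup_j\mathbb E\operatorname{dist}(x_j,S)^2\le R_0^2+\frac{2(f(x_0)-f^*)}{L_{\max}}, \tag{10}$$
*and*
$$\mathbb Ef(x_j)-f^*\le\frac1{(f(x_0)-f^*)^{-1}+3\gamma j/(7nL_{\max}R^2)}. \tag{11}$$

At $\gamma=1/\psi$, the rate (9) has the same form as in Theorem 1 of Liu et al. (2015), whose $\psi$ exceeds the one given by choice (c). Their sublinear bound has $1/2$ in place of $3/7$, but it assumes that every iterate stays within a fixed distance of $S$. Here (10) replaces that assumption.

**Corollary 3.** *Let $g=0$ and suppose that Assumption 1 holds. Suppose either that $f$ has a quadratic majorant and $\tau\le nL_{\max}/(8L)$, or that*
$$\tau\le\frac{nL_{\max}}{(6C)^2\,L\log(e+\log n)}. \tag{12}$$
*Then Theorem 2 applies with $\gamma=1/2$. In particular, under (3),*
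$$\mathbb Ef(x_j)-f^*\le\Big(1-\frac l{2nL_{\max}}\Big)^j(f(x_0)-f^*).$$

This is the rate that Liu et al. (2015) obtain under (2).

For arbitrary $\tau$, take $\gamma=1/\psi$. With a quadratic majorant we have $\psi\le2+3\theta$, so the expected error falls by a factor $\epsilon$ once
$$j\ge\frac{2nL_{\max}+3\tau L}{l}\,\log\frac1\epsilon . \tag{13}$$
Without a majorant, the numerator becomes $O(nL_{\max}+\xi\tau L)$. The factor $\xi$ is $O(\log\log n)$ in all cases and is $O(1)$ when $\theta\ge\log n$.

A standard calculation shows that the term $\tau L/l$ is unavoidable. Let $f(x)=\frac12x^THx$, with extreme eigenvalues $L$ and $0<l\le L/4$. Let all updates in each batch of $\tau+1$ read the iterate at the start of the batch. Then
$$\mathbb Ex_{b(\tau+1)}=(I-\alpha H)^bx_0,\qquad \alpha:=\gamma(\tau+1)/(nL_{\max}).$$
If $\alpha L>2$, Jensen's inequality shows that $\mathbb Ef(x_j)$ is unbounded when $x_0$ is a top eigenvector. Otherwise, starting from a bottom eigenvector gives
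$$\mathbb Ef(x_{b(\tau+1)})\ge(1-2l/L)^{2b}f(x_0).$$
So on every such quadratic, any constant steplength needs $\Omega((\tau L/l)\log(1/\epsilon))$ updates from some starting point. Linear speedup cannot extend beyond order $nL_{\max}/L$, even for this synchronous schedule.

## 5. Constrained Smooth Convex Case

We now allow any $g$ as in (1).

**Theorem 4.** *Suppose that Assumption 1 holds, and take $\omega$ from Theorem 1. Let*
$$0<\gamma\le\frac1{1+3\omega},\qquad \kappa:=\max\{1,3\omega\}.$$
*If (4) holds, then*
$$\begin{aligned}&\mathbb E\operatorname{dist}(x_j,S)^2+\frac{2\gamma\kappa}{L_{\max}}(\mathbb EF(x_j)-F^*)\\&\qquad\le\Big(1-\frac l{n(\kappa l+\gamma^{-1}L_{\max})}\Big)^j\Big(R_0^2+\frac{2\gamma\kappa}{L_{\max}}(F(x_0)-F^*)\Big).\end{aligned} \tag{14}$$
*For general convex $f$,*
$$\mathbb EF(x_j)-F^*\le\frac{n\big(L_{\max}R_0^2+2\gamma\kappa(F(x_0)-F^*)\big)}{2\gamma(\kappa n+j)}. \tag{15}$$

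**Corollary 5.** *Suppose that Assumption 1 holds. Suppose either that $f$ has a quadratic majorant and $\tau\le nL_{\max}/(15L)$, or that (12) holds. Take $\gamma=1/2$ and put $E_0:=L_{\max}R_0^2+F(x_0)-F^*$. Then*
$$\mathbb EF(x_j)-F^*\le\frac{nE_0}{n+j},$$
*and under (4),*
$$\mathbb EF(x_j)-F^*\le\Big(1-\frac l{n(l+2L_{\max})}\Big)^jE_0 .$$

Liu et al. (2015) prove these same two bounds for consistent reads with $\tau(\tau+1)\le\sqrt nL_{\max}/(4eL_{\rm res})$. Like Cheung et al. (2021a), we require the Lipschitz bounds on all of $\mathbb R^n$, whereas Liu et al. require them only on the feasible set.

## 6. Examples

*A dense, well-conditioned quadratic.* Let $U$ be a Sylvester–Hadamard matrix, scaled to be orthogonal, and let the Hessian be $H=I+U/2$. Then $L=3/2$ and $L_{\max}\ge1$, so Corollary 3 allows $\tau\le n/12$. Condition (2) allows only $O(\sqrt n)$. Every row of the matrix $(|H_{ik}|)$ sums to at least $\sqrt n/2$. Replacing $L$ by any operator norm of that matrix would therefore also give only $O(\sqrt n)$.

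*A nonquadratic function.* For $f(x)=\sqrt{1+\|x\|^2}$ we have $L=L_{\max}=1$, and (6) holds with $H=I$. Corollary 3 allows $\tau\le n/8$. At $x=e_i+e_k$ with $i\ne k$, the $(i,k)$ entry of the Hessian has modulus $3^{-3/2}$. The matrix of entrywise Lipschitz constants thus has norm of order $n$, and using it in place of $L$ would give no growing speedup.

*The test problems of Liu et al. (2015).* Their problems QP and QPc have Hessian $A^TA+I/2$, where $A$ is a $6000\times20000$ Gaussian matrix with normalized columns. Here $L_{\max}=1.5$, and the usual random-matrix estimates give $L_{\rm res}\approx2.4$ and $L\approx8.5$. With these values, their conditions allow delays of about 15 without constraints and 2 with constraints. Corollaries 3 and 5 allow about 440 and 235.

## 7. Extension

For quadratics in the consistent-read model of Liu et al. (2015), the read may even depend on the current index.

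**Proposition 6.** *Let $g=0$, let $f$ be a convex quadratic satisfying (3), and let the indices be as in Assumption 1. Suppose that update $j$ uses $\hat x_j=x_{k(j,i(j))}$, where for each $i$ the integer $k(j,i)\in[\max(0,j-\tau),j]$ is $\mathcal F_j$-measurable. Then (9) holds for $0<\gamma\le1/(1+8\sqrt\theta+2\theta)$.*

## 8. Conclusion

An adversary who controls the write times reduces the parallelism of AsySCD, relative to the synchronous limit $nL_{\max}/L$, by at most a constant factor when $f$ has a quadratic majorant. For general smooth convex functions the loss is $O(\log\log n)$. We do not know whether this last factor is necessary. We also leave open the case in which $g\neq0$ and writes to the same component overtake each other.

## Appendix A. Proof of the Staleness Bound

Dividing $F$ by $L_{\max}$ does not change the iterates. In all appendices we therefore take $L_{\max}=1$, so that $L\ge1$ and $\theta=\tau L/n$.

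The next two lemmas share the following setting. Let $m\le\tau$, and let $(\mathcal G_s)$ be a filtration. For $s=1,\dots,m$:

- $i_s$ is uniform on $\{1,\dots,n\}$, independent of $\mathcal G_s$, and $\mathcal G_{s+1}$-measurable;
- $A_s\in\mathbb R^n_+$ is $\mathcal G_s$-measurable and takes finitely many values.

Put
$$a_s:=(A_s)_{i_s},\qquad \mathcal B:=\Big\{\sum_{s=1}^mc_se_{i_s}:\ |c_s|\le a_s\text{ for all }s\Big\}.$$

**Lemma 7.** *If $H\succeq0$, $\max_iH_{ii}\le1$, and $\|H\|\le L$, then*
$$\mathbb E\max_{v\in\mathcal B}v^THv\le(1+\sqrt\theta)^2\sum_s\mathbb Ea_s^2 .$$

**Proof.** Let $u_s:=H^{1/2}e_{i_s}$, $\mu:=\sqrt\theta$, and $\varepsilon:=\mu/\tau$. Then $\|u_s\|\le1$ and $\mathbb Eu_su_s^T=H/n\preceq\mu\varepsilon I$.

Starting from $B_m:=I$, define for $s=m,m-1,\dots,1$
$$Q_s:=(B_s+\varepsilon I)^{-1},\qquad \lambda_s:=\mu+u_s^TQ_su_s,\qquad B_{s-1}:=B_s+\varepsilon I-\frac{u_su_s^T}{\lambda_s}.$$
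The Sherman–Morrison formula gives
$$B_{s-1}^{-1}=Q_s+\mu^{-1}Q_su_su_s^TQ_s,$$
so by induction every $B_s$ is positive definite. The matrices $B_s$ and $Q_s$ depend only on $i_{s+1},\dots,i_m$. Averaging over $i_s$ yields
$$\mathbb E[B_{s-1}^{-1}\mid i_{s+1},\dots,i_m]\preceq Q_s+\varepsilon Q_s^2\preceq B_s^{-1},$$
because $(b+\varepsilon)^{-1}+\varepsilon(b+\varepsilon)^{-2}\le b^{-1}$ for $b>0$. Hence $\mathbb EQ_s\preceq\mathbb EB_s^{-1}\preceq I$.

The matrix $Q_s$ is independent of $\mathcal G_{s+1}$, while $a_s$ and $u_s$ are $\mathcal G_{s+1}$-measurable. This is why the recursion runs backward. It follows that
$$\mathbb E[\lambda_sa_s^2]\le(1+\mu)\,\mathbb Ea_s^2 .$$

Finally, $B_0\succ0$ implies $\sum_su_su_s^T/\lambda_s\preceq(1+m\varepsilon)I\preceq(1+\mu)I$. For every unit vector $z$ and all $|c_s|\le a_s$, the Cauchy–Schwarz inequality gives
$$\Big\langle z,\sum_sc_su_s\Big\rangle^2\le\Big(\sum_s\frac{\langle z,u_s\rangle^2}{\lambda_s}\Big)\Big(\sum_s\lambda_sc_s^2\Big)\le(1+\mu)\sum_s\lambda_sa_s^2 .$$
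Maximize over $z$ and $c$, and take expectations. ∎

**Lemma 8.** *Let $\phi:\mathbb R^n\to\mathbb R$ be convex, with $\phi(0)=0$ and $\nabla\phi(0)=0$. Suppose that $\nabla\phi$ has coordinate Lipschitz constant $1$ and Lipschitz constant $L$. Then*
$$\mathbb E\max_{v\in\mathcal B}\phi(v)\le C_0\,\xi\,(1+\theta)\sum_s\mathbb Ea_s^2,\qquad C_0:=167200 .$$

**Proof.** Let $\phi^*$ be the convex conjugate of $\phi$. Since $\phi(v)=\sup_y\{\langle y,v\rangle-\phi^*(y)\}$,
$$\max_{v\in\mathcal B}\phi(v)\le\sup_y\Big\{\sum_sa_s|y_{i_s}|-\phi^*(y)\Big\}. \tag{16}$$
Let $h$ be the least nonnegative integer with $4^h\ge\log_2(8n)/(1+\theta)$, and set
$$\Gamma:=5\big[\,8\cdot4^{-h}\log_2(8n)+18h(2+\theta)+8\theta\,\big].$$
We have $\log_2(8n)/(1+\theta)\le1.45\,e^\xi$ and $\xi\ge1$, so $h\le2\xi$. Therefore
$$\Gamma\le(80+180h)(1+\theta)\le440\,\xi(1+\theta). \tag{17}$$

We use the following consequence of coordinate smoothness twice.

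> (∗) Suppose that $\chi$ differs from $\phi$ by an affine function and that $|\nabla_i\chi(v)|\ge\alpha>0$. Then the step from $v$ to $v-\alpha\operatorname{sign}(\nabla_i\chi(v))e_i$ lowers $\chi$ by at least $\alpha^2/2$.

*Step 1: approximating a dual vector at every scale.* Fix $y$ with $\Phi:=\phi^*(y)<\infty$, and let $\chi(v):=\phi(v)-\langle y,v\rangle$. Then $\chi(0)=0$ and $\inf\chi=-\Phi$.

We define points $v_k$ for $k\in\mathbb Z$. Set $v_k:=0$ when $2^k>\|y\|_\infty$. For the remaining $k$, in decreasing order, obtain $v_k$ from $v_{k+1}$ by taking steps (∗) with $\alpha=2^k$ for as long as one is available. This process stops because $\chi$ is bounded below.

Let $N_k$ be the number of steps at scale $k$, and let $b_k:=\chi(v_{k+1})-\chi(v_k)$. Then
$$v_k\in2^k\mathbb Z^n,\qquad\|\nabla\phi(v_k)-y\|_\infty<2^k,\qquad4^kN_k\le2b_k,\qquad\sum_kb_k\le\Phi. \tag{18}$$
Define
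$$M_k:=2^{-k}\|v_k\|_1,\qquad G_k:=D_\phi(v_{k+h},v_k),\qquad n_k:=\#\{i:|y_i|\ge2^k\}.$$
We claim that
$$\sum_k4^kM_{k+h}\le4^{1-h}\Phi,\qquad\sum_kG_k\le3h\Phi,\qquad\sum_k4^kn_k\le\tfrac83L\Phi. \tag{19}$$

The first bound follows by shifting the index in
$$\sum_k4^kM_k\le\sum_k2^k\sum_{t\ge k}2^tN_t=2\sum_t4^tN_t\le4\Phi .$$
For the second, use $D_\phi=D_\chi$ and (18) to get
$$G_k\le\chi(v_{k+h})-\chi(v_k)+2^k\|v_{k+h}-v_k\|_1\le\sum_{t=k}^{k+h-1}(b_t+4^tN_t)\le3\sum_{t=k}^{k+h-1}b_t .$$
For the third, $\sum_k4^kn_k\le\frac43\|y\|^2$, and $\phi\le\frac L2\|\cdot\|^2$ implies $\Phi\ge\|y\|^2/(2L)$.

*Step 2: a family of predictors that does not depend on $y$.* For $p\in\mathbb Z$, let
$$I_{p,s}:=\{i:2^{p-1}<\Gamma(A_s)_i\le2^p\},\qquad J_p:=\{s:i_s\in I_{p,s}\}.$$
The sets $J_p$ partition $\{s:a_s>0\}$. Fix $p$ and an integer $r\ge0$, and put $k:=p+r$ and $\eta:=4^{-r}$.

A *predictor of length $s$* is a tuple $(z,\sigma_1,\dots,\sigma_s)$ with $z\in\mathbb Z^n$ and $\sigma_t\in\{-1,0,1\}$, where $\sigma_t=0$ for $t\notin J_p$. Its state and its predicted set at time $t$ are
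$$u_t:=2^{k+h}z+2^k\sum_{t'<t}\sigma_{t'}e_{i_{t'}},\qquad T_t:=\{i\in I_{p,t}:|\nabla_i\phi(u_t)|\ge3\cdot2^k\}.$$
Its weight is
$$\Big(\frac\eta{2n}\Big)^{\|z\|_1}\prod_{t\le s}\eta^{|\sigma_t|}\,\frac{2^{\mathbf 1[i_t\in T_t]}}{1+|T_t|/n}. \tag{20}$$
Let $Z_s$ be the total weight of all predictors of length $s$. The zero predictor has $T_t=\emptyset$ and weight $1$, so $Z_s\ge1$. Also
$$Z_0=\Big(\frac{1+\eta/(2n)}{1-\eta/(2n)}\Big)^n\le e^{2\eta}.$$

Summing over $\sigma_s$ gives
$$Z_s=Z_{s-1}Y_s(1+2\eta)^{\mathbf 1[s\in J_p]},$$
where $Y_s$ is the weighted average of $2^{\mathbf 1[i_s\in T_s]}/(1+|T_s|/n)$ over the predictors of length $s-1$. Their weights and their sets $T_s$ are $\mathcal G_s$-measurable. Hence $\mathbb E[Y_s\mid\mathcal G_s]=1$, and Jensen's inequality gives $\mathbb E[\log Y_s\mid\mathcal G_s]\le0$.

Let $s_0:=\min J_p$, with $s_0=\infty$ if $J_p$ is empty. For $s<s_0$ we have $Y_s\le1$. At time $s_0$, the zero predictor has factor $1$ and every other predictor has factor at most $2$. Thus
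$$Z_{s_0-1}Y_{s_0}\le1+2(Z_0-1)\le Z_0^2\le e^{4\eta}.$$
When $J_p\ne\emptyset$, it follows that
$$\log Z_m\le4\eta+2\eta|J_p|+\sum_{s>s_0}\log Y_s .$$
The event $\{s_0<s\}$ belongs to $\mathcal G_s$. Therefore the nonnegative variable $\zeta_{p,r}:=\mathbf 1[J_p\ne\emptyset]\log Z_m$ satisfies
$$\mathbb E\zeta_{p,r}\le6\cdot4^{-r}\,\mathbb E|J_p|. \tag{21}$$

*Step 3: every $y$ has a good predictor.* This step is pathwise. Fix $y$ as in Step 1, and fix $p,r$ with $J_p\neq\emptyset$. With $k=p+r$, we bound
$$X_{p,r}:=\#\{s\in J_p:|y_{i_s}|\ge5\cdot2^k\}.$$
Choose $z:=2^{-k-h}v_{k+h}$, so that $u_1=v_{k+h}$ and $\|z\|_1=M_{k+h}$. For $s\in J_p$, consider the difference $\nabla_{i_s}\phi(u_s)-\nabla_{i_s}\phi(v_k)$. If its modulus is at least $2^k$, let $\sigma_s$ be minus its sign. Otherwise let $\sigma_s:=0$.

Each nonzero $\sigma_s$ is a step (∗) for the nonnegative function $D_\phi(\cdot,v_k)$, whose value at $u_1$ is $G_k$. Together with (5) applied to $\phi$, this gives
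$$\|\sigma\|_1\le2\cdot4^{-k}G_k,\qquad\|\nabla\phi(u_s)-\nabla\phi(v_k)\|^2\le2LG_k\quad\text{for all }s.$$
By (18), the predictor has two further properties.

- If $i\in T_s$, then $|y_i|\ge2^k$ or $|\nabla_i\phi(u_s)-\nabla_i\phi(v_k)|\ge2^k$. Hence $|T_s|\le n_k+2L4^{-k}G_k$.
- If $s$ is counted by $X_{p,r}$ and $\sigma_s=0$, then $i_s\in T_s$. Hence $i_s\in T_s$ for at least $X_{p,r}-\|\sigma\|_1$ values of $s$.

The weight (20) of this predictor is at most $Z_m$. Taking logarithms to base 2 and using $1/\log2<3/2$, we obtain
$$X_{p,r}\le\tfrac32\zeta_{p,r}+\big(\log_2(2n)+2r\big)M_{k+h}+(2+4r+3\theta)\,4^{-k}G_k+\frac{3\tau}{2n}\,n_k . \tag{22}$$

*Step 4: summing over scales.* For $s\in J_p$ we have $\Gamma a_s\le2^p$ and
$$|y_{i_s}|\le5\cdot2^p+5\sum_{r\ge0}2^{p+r}\,\mathbf 1\big[|y_{i_s}|\ge5\cdot2^{p+r}\big].$$
Consequently
$$\frac\Gamma5\sum_sa_s|y_{i_s}|\le\sum_p4^p|J_p|+\sum_{r\ge0}2^{-r}\sum_{p:\,J_p\ne\emptyset}4^{p+r}X_{p,r}.$$
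Substitute (22), and for each $r$ sum over $p$ using (19). Since $\sum_r2^{-r}=\sum_rr2^{-r}=2$, the last three terms of (22) contribute at most
$$\big[\,8\cdot4^{-h}\log_2(8n)+18h(2+\theta)+8\theta\,\big]\Phi=\frac\Gamma5\,\Phi .$$
Thus, for all $y$ simultaneously,
$$\sum_sa_s|y_{i_s}|-\phi^*(y)\le\frac5\Gamma\sum_p4^p\Big(|J_p|+\frac32\sum_{r\ge0}2^r\zeta_{p,r}\Big).$$
By (21), the expectation of the right side is at most $(95/\Gamma)\sum_p4^p\,\mathbb E|J_p|$. Because $2^p<2\Gamma a_s$ for $s\in J_p$, this is at most $380\,\Gamma\sum_s\mathbb Ea_s^2$. Now (16) and (17) complete the proof. ∎

**Proof (Theorem 1).** The bound $\omega\ge\theta$ is immediate in (a) and (b). In (c) it follows from $L\le\sqrt nL_{\rm res}$.

Fix $j$ and let $b:=\max(0,j-\tau)$. We apply the lemmas to the updates $d=b,\dots,j-1$, with filtration $\mathcal F_d$, indices $i(d)$, and vectors $|\Delta_d|$ (componentwise absolute values). These vectors take finitely many values, because there are finitely many histories of indices and missed sets. The weights are $a_d=\|x_{d+1}-x_d\|$, so $\sum_d\mathbb Ea_d^2=\tau\bar q_j$.

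In case (a), $x_j-\hat x_j\in\mathcal B$. Thus (6) and Lemma 7 give
$$2\,\mathbb ED_f(x_j,\hat x_j)\le(1+\sqrt\theta)^2\tau\bar q_j .$$

In case (b), condition on the value of $x_b$ and let $\phi(v):=D_f(x_b+v,x_b)\ge0$. Put $v:=x_j-x_b$ and $\hat v:=\hat x_j-x_b$. Convexity gives $\langle\nabla\phi(\hat v),\hat v-v\rangle\le\phi(2\hat v-v)-\phi(\hat v)$, so
$$D_f(x_j,\hat x_j)=D_\phi(v,\hat v)\le\phi(v)+\phi(2\hat v-v).$$
Both $v$ and $2\hat v-v$ have the form $\sum_d\pm(x_{d+1}-x_d)$, so they lie in $\mathcal B$. Lemma 8 gives
$$2\,\mathbb ED_f(x_j,\hat x_j)\le4C_0\,\xi(1+\theta)\tau\bar q_j,$$
and $4C_0\le820^2$.

In both cases, multiplying by $L$ and using $L\tau=n\theta$ yields $2L\,\mathbb ED_f(x_j,\hat x_j)\le n\omega^2\bar q_j$. This implies (7) by (5), and (8) because $L\ge1$.

In case (c), changing one coordinate at a time gives $\|\nabla f(x+v)-\nabla f(x)\|\le L_{\rm res}\|v\|_1$. Integrating along the segment gives $2D_f(x+v,x)\le L_{\rm res}\|v\|_1^2$. Both bounds now follow from $\mathbb E\|x_j-\hat x_j\|_1^2\le\tau^2\bar q_j$ and $L_{\rm res}\ge1$. ∎

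## Appendix B. Proofs for Unconstrained Case

The following notation and Lemma 9 apply to every $g$. Let
$$\hat g_j:=\nabla f(\hat x_j),\qquad W_j:=g(x_j)-g(x_j+\Delta_j)-\langle\hat g_j,\Delta_j\rangle,$$
$$\varphi_j:=\mathbb EF(x_j)-F^*,\qquad r_j:=\mathbb E\operatorname{dist}(x_j,S)^2,\qquad w_j:=\tfrac1n\mathbb EW_j,$$
$$q_j:=\mathbb E\|x_{j+1}-x_j\|^2=\tfrac1n\mathbb E\|\Delta_j\|^2,$$
with $q_j:=0$ for $j<0$. Our Lyapunov function is
$$V_j:=\varphi_j+\omega P_j,\qquad P_j:=\frac1\tau\sum_{t=1}^\tau(\tau+1-t)\,q_{j-t}.$$
By definition,
$$P_0=0,\qquad P_{j+1}=P_j+q_j-\bar q_j,\qquad 0\le P_j\le\tau\bar q_j. \tag{23}$$

**Lemma 9.** *We have $w_j\ge q_j/\gamma$, with equality if $g=0$. Moreover,*
$$\varphi_{j+1}\le\varphi_j-w_j+\frac{1+\omega}2q_j+\frac\omega2\bar q_j, \tag{24}$$
$$\frac{r_{j+1}}{2\gamma}\le\frac{r_j}{2\gamma}+w_j-\frac{q_j}{2\gamma}-\frac{\varphi_j}n+\frac{\omega^2}2\bar q_j. \tag{25}$$

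**Proof.** The optimality condition for $\Delta_j$ is $-\hat g_j-\Delta_j/\gamma\in\partial g(x_j+\Delta_j)$. Hence, for every $z$,
$$\gamma^{-1}\langle\Delta_j,x_j+\Delta_j-z\rangle\le W_j+g(z)-g(x_j)+\langle\hat g_j,z-x_j\rangle. \tag{26}$$
Taking $z=x_j$ gives $w_j\ge q_j/\gamma$. If $g=0$, then $\Delta_j=-\gamma\hat g_j$ and equality holds.

Coordinate smoothness, separability, and Assumption 1 give
$$\mathbb E[F(x_{j+1})\mid\mathcal F_j]\le F(x_j)+\frac1n\Big(-W_j+\frac12\|\Delta_j\|^2+\langle\nabla f(x_j)-\hat g_j,\Delta_j\rangle\Big).$$
The inner product is at most $\frac\omega2\|\Delta_j\|^2+\frac1{2\omega}\|\nabla f(x_j)-\hat g_j\|^2$. Taking expectations and using (7) proves (24).

Now let $z$ be the projection of $x_j$ onto $S$. Then
$$\mathbb E[\|x_{j+1}-z\|^2\mid\mathcal F_j]=\|x_j-z\|^2+\frac1n\big(2\langle\Delta_j,x_j+\Delta_j-z\rangle-\|\Delta_j\|^2\big).$$
Convexity of $f$ gives $\langle\hat g_j,z-x_j\rangle\le f(z)-f(x_j)+D_f(x_j,\hat x_j)$. The right side of (26) is therefore at most $W_j+F^*-F(x_j)+D_f(x_j,\hat x_j)$. Taking expectations and using (8) proves (25). ∎

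**Proof (Theorem 2).** Coordinate smoothness gives
$$\mathbb E[f(x_{j+1})\mid\mathcal F_j]\le f(x_j)-\frac\gamma n\langle\nabla f(x_j),\hat g_j\rangle+\frac{\gamma^2}{2n}\|\hat g_j\|^2 .$$
Using $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and (7), we get
$$\varphi_{j+1}\le\varphi_j-\frac\gamma{2n}\mathbb E\|\nabla f(x_j)\|^2-\frac{1-\gamma}{2\gamma}q_j+\frac{\gamma\omega^2}2\bar q_j .$$
The steplength bound implies $(1-\gamma)/(2\gamma)\ge\omega$ and $\gamma\theta\le\gamma\omega\le1/2$. In particular, $1/\tau=L/(n\theta)\ge2\gamma L/n$. By (23),
$$\begin{aligned}V_{j+1}&\le V_j-\frac\gamma{2n}\mathbb E\|\nabla f(x_j)\|^2-\frac34\omega\bar q_j\\&\le V_j-\frac\gamma{2n}\Big(\mathbb E\|\nabla f(x_j)\|^2+3L\,\omega P_j\Big).\end{aligned} \tag{27}$$

Suppose that (3) holds. Comparing (3) and (5) at $x_0$ shows that $l\le L$. Then (27) gives $V_{j+1}\le(1-\gamma l/n)V_j$. Since $\varphi_j\le V_j$ and $V_0=\varphi_0$, this proves (9).

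For (10), sum (24) over $j$, using $w_j=q_j/\gamma$, $\sum_{j<J}\bar q_j\le\sum_{j<J}q_j$, and $\frac12+\omega\le\frac1{2\gamma}$. This gives $\sum_jq_j\le2\gamma\varphi_0$. By (25), $r_{j+1}\le r_j+q_j+\gamma\omega^2\bar q_j$. Hence
$$r_j\le R_0^2+2(\gamma+\gamma^2\omega^2)\varphi_0\le R_0^2+2\varphi_0 .$$

For (11), convexity and the Cauchy–Schwarz inequality give $\varphi_j^2\le R^2\,\mathbb E\|\nabla f(x_j)\|^2$. By (27), $\omega P_j\le V_j\le\varphi_0\le LR^2/2$. Substituting both bounds in (27) yields
$$V_{j+1}\le V_j-\frac\gamma{nR^2}\Big(\frac12\varphi_j^2+3(\omega P_j)^2\Big)\le V_j-\frac{3\gamma}{7nR^2}V_j^2 .$$
As long as $V_{j+1}>0$, this implies $V_{j+1}^{-1}\ge V_j^{-1}+3\gamma/(7nR^2)$, and (11) follows. ∎

**Proof (Corollary 3).** If $\theta\le1/8$, choice (a) gives $\omega<1/2$. Under (12) we have $\theta\le\theta\xi\le(6C)^{-2}$, so choice (b) gives $\omega\le2C\sqrt{\theta\xi}\le1/3$. In both cases $\psi\le2$. ∎

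**Proof (Proposition 6).** Let $H$ be the Hessian. Redefine $\hat g_j$ as the $\mathcal F_j$-measurable vector with components $\nabla_if(x_{k(j,i)})$, and set $\Delta_j:=-\gamma\hat g_j$. The proof of (9) used only the measurability of $\hat g_j$, the bound (7) on $\nabla f(x_j)-\hat g_j$, and $\omega\ge\theta$. It therefore suffices to establish that bound with $\omega=4\sqrt\theta+\theta$.

Write $x_{d+1}-x_d=\Delta_d/n+\nu_d$, where the $\nu_d$ are martingale differences. With $b=\max(0,j-\tau)$,
$$|(\nabla f(x_j)-\hat g_j)_i|\le\frac1n\sum_{d=b}^{j-1}|(H\Delta_d)_i|+2\max_{b\le k\le j}\Big|\sum_{d=b}^{k-1}(H\nu_d)_i\Big| .$$
We estimate both terms in the norm $(\sum_i\mathbb E|\cdot|^2)^{1/2}$. By the Cauchy–Schwarz inequality, the first is at most
$$\Big(\frac{\tau L^2}{n^2}\sum_d\mathbb E\|\Delta_d\|^2\Big)^{1/2}=\theta\sqrt{n\bar q_j}.$$
For the second, $\|He_i\|^2\le LH_{ii}\le L$ implies $\mathbb E\|H\nu_d\|^2\le Lq_d$. Doob's $L^2$ inequality, applied to each component, bounds this term by $4\sqrt{L\tau\bar q_j}=4\sqrt{\theta n\bar q_j}$. Adding the two estimates completes the proof. ∎

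## Appendix C. Proofs for Constrained Case

**Proof (Theorem 4).** Put $p_j:=w_j-q_j/(2\gamma)\ge0$. From (23), (24), and $1+3\omega\le1/\gamma$,
$$V_{j+1}\le V_j-w_j+\frac{1+3\omega}2q_j-\frac\omega2\bar q_j\le V_j-p_j-\frac\omega2\bar q_j. \tag{28}$$
Thus $V_j$ is nonincreasing.

Since $\tau/n\le\theta\le\omega$, (23) gives $\omega P_j/n\le\omega^2\bar q_j$. Substituting $\varphi_j=V_j-\omega P_j$ in (25) and then using (28), we find
$$\frac{r_{j+1}}{2\gamma}\le\frac{r_j}{2\gamma}-\frac{V_j}n+p_j+\frac{3\omega^2}2\bar q_j\le\frac{r_j}{2\gamma}-\frac{V_j}n+\kappa(V_j-V_{j+1}).$$
So $\Psi_j:=r_j/(2\gamma)+\kappa V_j$ satisfies
$$\Psi_{j+1}\le\Psi_j-V_j/n. \tag{29}$$

Summing (29) and using the monotonicity of $V_j$ gives $(\kappa+j/n)V_j\le\Psi_0$. This implies (15).

Under (4) we have $r_j\le2V_j/l$, so $\Psi_j\le(\kappa+1/(\gamma l))V_j$. Then (29) gives
$$\Psi_{j+1}\le\Big(1-\frac l{n(\kappa l+\gamma^{-1})}\Big)\Psi_j,$$
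which implies (14). ∎

**Proof (Corollary 5).** If $\theta\le1/15$, choice (a) gives $\omega<1/3$. Under (12), choice (b) gives $\omega\le1/3$, as in the proof of Corollary 3. Hence $\gamma=1/2$ is admissible and $\kappa=1$. Substitute these values in (14) and (15). ∎
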